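# A Tight Log-Log Bound for Monotonic Multiserver Scheduling with Decreasing Hazard Rate and Tail Index Between 1 and 2

Claude

*Autonomous unpublished manuscript*

## Abstract

We study mean response time in the M/G/$k$ queue with unknown job sizes as the load $\rho$ approaches 1. Scully, Grosof, and Harchol-Balter showed that M-Gittins, a *monotonic* policy under which a job's priority never improves with age, is asymptotically optimal for many finite-variance job size distributions. The best published additive guarantee for unknown sizes, which is for the Gittins policy, is $O(k\log\frac1{1-\rho})$.

We determine the true additive cost of monotonic policies for Pareto-like job sizes with decreasing hazard rate. For tail index between 1 and 2, every monotonic rank policy is $\Omega((k-1)\log\log\frac1{1-\rho})$ worse than the optimal $k$-server policy, even if it is tuned to $k$ and $\rho$. M-Gittins matches this bound up to a factor independent of $k$. For tail index above 2, its additive gap is bounded. The proofs rest on two inequalities for the number of idle servers, obtained by deleting or lengthening a single job.

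## 1 Introduction

When job sizes are unknown, the Gittins policy minimizes mean response time in the M/G/1 [1]. No optimal policy is known for the M/G/$k$. The usual approach is to compare $k$ servers of speed $1/k$ with one server of speed 1, and to show that the difference is negligible in heavy traffic.

Scully, Grosof, and Harchol-Balter [9] developed this comparison for monotonic policies and used it to prove M-Gittins asymptotically optimal. For Pareto-like job sizes, their bound on the cost of having $k$ servers is of order $k\log\frac1{1-\rho}$. Later bounds for Gittins itself have the same order [5, 8, 10]. When the tail index is between 1 and 2, the single-server optimum is also logarithmic, so these bounds do not even determine the leading term. This raises the question:

> *How close to the optimal M/G/$k$ mean response time can a monotonic policy get?*

The existing bounds charge a constant for each of the logarithmically many scales of job size. The charge covers the time when a large job occupies one server while another server has nothing as urgent to do. For that to happen, the smaller jobs must leave *two* servers free.

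We show that, with infinite variance, this becomes rarer as the scale grows. Given that the jobs below the $m$th scale leave one server free, they leave two free with probability of order $(k-1)/m$. The total cost is therefore a harmonic sum.

Our contributions concern Pareto-like tails, defined in Section 2.2, with $k$ fixed and $\rho\to1$.

- For decreasing hazard rate and tail index in $(1,2)$, every monotonic rank policy is $\Omega((k-1)\log\log\frac1{1-\rho})$ from the $k$-server optimum (Theorem 3.1).
- For tail index in $(1,2)$ and hazard rate $O(1/x)$, not necessarily decreasing, M-Gittins and M-SERPT are within $O((k-1)\log\log\frac1{1-\rho})$ above their single-server versions (Theorem 3.2).
- For decreasing hazard rate, the lower bound is therefore tight, while for tail index above 2 the gap of M-Gittins is bounded (Theorem 3.3).

Section 3 states the results and discusses prior work. Section 4 outlines the proofs, which occupy Sections 5–9.

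## 2 Preliminaries

Jobs arrive in a Poisson process of rate $\lambda$ and have i.i.d. sizes distributed as $X$. There are $k\ge2$ servers of speed $1/k$, preemption is free, and $\rho=\lambda\mathbf E[X]\in[\frac12,1)$. We write $F$, $\bar F$, and $h$ for the distribution function, tail, and hazard rate of $X$. As in [9], the hazard rate and the expected remaining size are continuous and piecewise monotonic.

We write $T^{\pi\text{-}k}$ for the steady-state response time of policy $\pi$ on $k$ servers.¹ Let $\mathrm{OPT}_k$ be the infimum of mean response time over all $k$-server policies that do not know job sizes. One fast server can imitate $k$ slow ones, so $\mathbf E[T^{\text{Gittins-}1}]\le\mathrm{OPT}_k$.

A job's *age* is the service it has received. Given the scheduler's observations so far, the sizes of the jobs present are independent, and a job of age $a$ has size distributed as $(X\mid X>a)$.

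The constants hidden in $\lesssim$, $\gtrsim$, and $\asymp$ depend only on $X$. A subscript $k$ lets them depend on $k$ too. "For $\rho$ near 1" refers to a threshold that depends only on $X$ and $k$.

¹ The policies we analyze are work conserving and regenerate when the system empties. The mean cycle length is finite. Indeed, for large $b$, total work plus $2k\sum_J(\text{remaining size of }J-b)^+$ has negative drift unless fewer than $k$ jobs are present, each with remaining size at most $b$.

### 2.1 Monotonic SOAP Policies

A *monotonic SOAP policy* [9, 11] gives each job a rank that is a nondecreasing function of its age. It serves the $k$ jobs of least rank and breaks ties by arrival order. As in [9], the age axis is a locally finite union of intervals $[b,b')$ of two kinds:

- *valleys*, which are maximal intervals of constant rank; and
- *hills*, on which rank strictly increases and jobs of equal age share service.

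Explicitly, a job's *key* is a lexicographically ordered pair. Its first entry is the index of the interval containing the job's age. Its second entry is the job's age on a hill and its arrival time in a valley. Keys never decrease. Suppose $p$ jobs have smaller key than job $J$, and $n$ jobs including $J$ have key at most that of $J$. Then $J$ is served at rate
$$\frac1k\min\Big\{1,\frac{(k-p)^+}{n-p}\Big\}.\tag{2.1}$$

A *cutoff* is an age that is not interior to a valley. If $z$ is a cutoff, jobs of age below $z$ have priority over all others.

Our main examples are the following.

- Foreground-background (FB) has rank $a$ at age $a$.
- M-SERPT has as its rank the running maximum of $\mathbf E[X-a\mid X>a]$.
- M-Gittins has as its rank the running maximum of the Gittins rank $\inf_{b>a}\int_a^b\bar F(t)\,dt/(\bar F(a)-\bar F(b))$.

### 2.2 Job Size Distribution Classes

Following [9], we write $X\in\mathsf{OR}(-\beta_0,-\alpha_0)$ if there are $\alpha_0<\alpha\le\beta<\beta_0$ such that
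$$(y/x)^{-\beta}\lesssim \bar F(y)/\bar F(x)\lesssim (y/x)^{-\alpha}\qquad(y\ge x\ge1).$$
This is what we mean by a Pareto-like tail with index between $\alpha_0$ and $\beta_0$.

We write $X\in\mathsf{DHR}$ if $h$ is nonincreasing. In that case Gittins and M-Gittins coincide and have rank $1/h$. The basic example is $\bar F(x)=(1+x)^{-\alpha}$, for which both are FB.

Throughout, $X\in\mathsf{OR}(-\infty,-1)$. Let
$$\bar\rho(z)=1-\lambda\mathbf E[\min\{X,z\}],\qquad \tau(z)=\tfrac\lambda2\mathbf E[\min\{X,z\}^2],$$
and define $z_*$ by $\lambda\int_{z_*}^\infty\bar F=1-\rho$. Integrating the tail bounds gives $\log z_*\asymp\log\frac1{1-\rho}$ for $\rho$ near 1, and
$$\mathbf E[X-a\mid X>a]\asymp1+a,\qquad \bar\rho(z)\asymp(1-\rho)+(1+z)\bar F(z).\tag{2.2}$$
Thus $\bar\rho(z)\asymp z\bar F(z)$ for $1\le z\le z_*$. If $X\in\mathsf{OR}(-2,-1)$, then also
$$\tau(z)\lesssim z^2\bar F(z)\qquad(z\ge1).\tag{2.3}$$

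If $X\in\mathsf{DHR}$, then $h(x)\asymp1/(1+x)$. This follows from $1/h(x)\le\mathbf E[X-x\mid X>x]$ and $xh(x)/2\le\log(\bar F(x/2)/\bar F(x))$. In this case we write $\mu$ for the atomless measure $-dh$.

*Scale* $i$ is the interval $[\Gamma^i,\Gamma^{i+1})$. We fix $\Gamma\ge8$, depending only on $X$, so large that two properties hold.

- M-Gittins and M-SERPT have a cutoff in every scale $i\ge0$. This is possible because, under these policies, the first cutoff above $x$ is $O(x)$ [9, Theorems 6.2 and 6.4].
- If $X\in\mathsf{DHR}$, then $\mu((2y,\Gamma y/2])\gtrsim1/y$ for all $y\ge1$.

Let $L=\lfloor\log_\Gamma z_*\rfloor-1$. Scales $0,\dots,L$ lie below $z_*$, and $\log L=\log\log\frac1{1-\rho}+O(1)$.

### 2.3 Relevant Work

A job is *$z$-relevant* if it is present and has age below $z$. It *leaves level $z$* when it stops being $z$-relevant. We use the following notation.

- $N_z$ is the number of $z$-relevant jobs.
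- $B_z$ is the total rate at which they are served.
- $W_z$ is the total service they need in order to leave level $z$.

In steady state, $\mathbf E[1-B_z]=\bar\rho(z)$. At a cutoff of a monotonic policy, $1-B_z=(k-N_z)^+/k$.

The next lemma is a special case of the work decomposition law and the WINE identity of [8, 10]. We include a proof that needs no second moment.

**Lemma 2.1.** *Under any policy that does not know job sizes, in steady state,*
$$\mathbf E[W_z]=\frac{\tau(z)}{\bar\rho(z)}+D(z),\qquad\text{where } D(z)=\frac{\mathbf E[(1-B_z)W_z]}{\bar\rho(z)}.\tag{2.4}$$
*If $X\in\mathsf{DHR}$, then*
$$G:=\lambda\big(\mathbf E[T]-\mathbf E[T^{\text{Gittins-}1}]\big)=\int_0^\infty D\,d\mu.\tag{2.5}$$

*Proof.* Apply rate conservation to $f(W_z)$, where $f'(w)=\min\{w,K\}$. This gives
$$\bar\rho(z)\,\mathbf E[\min\{W_z,K\}]=\mathbf E[(1-B_z)\min\{W_z,K\}]+R_K,$$
where $R_K$ is $\lambda$ times the expected second-order Taylor remainder at an arrival. As $K\to\infty$, dominated convergence gives $R_K\to\tau(z)$, and (2.4) follows.

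A job of age $a<z$ contributes $e(a,z)=\int_a^z\bar F(t)\,dt/\bar F(a)$ to $W_z$ in expectation. By Fubini's theorem,
$$\int_a^\infty e(a,z)\,\mu(dz)=\int_a^\infty \frac{\bar F(t)h(t)}{\bar F(a)}\,dt=1.$$
So the mean number of jobs is $\int\mathbf E[W_z]\,\mu(dz)$. Single-server FB has $D=0$, so it is optimal and has the same mean as Gittins-1. Little's law now gives (2.5). ∎

For $X\in\mathsf{DHR}$, the choice of $\Gamma$ also gives a local version of this computation:
$$\int_{2y}^{\Gamma y/2}e(a,v)\,\mu(dv)\gtrsim1,\qquad\text{where } y=\max\{a,1\}.\tag{2.6}$$

## 3 Main Results

We begin with the lower bound.

**Theorem 3.1.** *Let $X\in\mathsf{DHR}\cap\mathsf{OR}(-2,-1)$. There is $c>0$, depending only on $X$, such that for every $k\ge2$, all $\rho$ near 1, and every monotonic SOAP policy $\pi$,*
$$\mathbf E[T^{\pi\text{-}k}]\ge\mathrm{OPT}_k+c\,(k-1)\log\log\frac1{1-\rho}.$$

The policy is chosen last, so its rank function may depend on $k$ and $\rho$. The matching upper bound does not need a decreasing hazard rate.

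**Theorem 3.2.** *Let $X\in\mathsf{OR}(-2,-1)$ with $h(x)=O(1/x)$, and let $\pi$ be M-Gittins, M-SERPT, or FB. There is $C$, depending only on $X$, such that for every $k\ge2$ and all $\rho$ near 1,*
$$\mathbf E[T^{\pi\text{-}k}]\le\mathbf E[T^{\pi\text{-}1}]+C\,(k-1)\log\log\frac1{1-\rho}.$$

Under a decreasing hazard rate, the order of the gap changes at tail index 2.

**Theorem 3.3.** *Let $X\in\mathsf{DHR}$ and $k\ge2$. For $\rho$ near 1,*
$$\mathbf E[T^{\text{M-Gittins-}k}]-\mathrm{OPT}_k\ \begin{cases}\ \lesssim_k1&\text{if }X\in\mathsf{OR}(-\infty,-2),\\[2pt] \ \asymp(k-1)\log\log\frac1{1-\rho}&\text{if }X\in\mathsf{OR}(-2,-1).\end{cases}$$
*The same holds with $\mathbf E[T^{\text{Gittins-}1}]$ in place of $\mathrm{OPT}_k$.*

### 3.1 Relationship to Prior Work

The closest work is [9], which bounds the response time of every monotonic SOAP policy in the M/G/$k$. For M-Gittins and Pareto-like tails, that bound exceeds the single-server mean by order $k\log\frac1{1-\rho}$.

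- For $X\in\mathsf{OR}(-\infty,-2)$, this suffices for asymptotic optimality [9, Theorem 3.1]. Theorem 3.3 removes the logarithm when the hazard rate is decreasing.
- For $X\in\mathsf{OR}(-2,-1)$, the single-server optimum is $\Theta(\log\frac1{1-\rho})$ [9, Theorem 3.3], and [9] obtains no multiserver optimality result. With decreasing hazard rate, Theorem 3.3 gives optimality together with its rate:
$$\frac{\mathbf E[T^{\text{M-Gittins-}k}]}{\mathbf E[T^{\text{Gittins-}1}]}-1\asymp(k-1)\,\frac{\log\log\frac1{1-\rho}}{\log\frac1{1-\rho}}.$$

Subsequent work treats Gittins-$k$ for general job sizes [5, 8, 10]. It bounds the gap in the mean number of jobs by about $3.775\,(k-1)\log\frac1{1-\rho}$ and deduces asymptotic optimality when $\mathbf E[X^2(\log X)^+]<\infty$ [5, Theorems 4.1 and 4.3]. Those results cover many more distributions than ours. On our two $\mathsf{DHR}$ classes, where Gittins equals M-Gittins, Theorem 3.3 replaces their logarithm by a constant or an iterated logarithm.

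For known job sizes, Wang and Grosof [12] prove lower bounds that hold for all policies, and Grosof and Hurtado-Lange [3] show that multiserver shortest-remaining-processing-time scheduling is strictly suboptimal. We know of no published lower bound on the suboptimality of Gittins-$k$ that diverges with the load.

Section 8 refines the tagged job method of [4, 9]. The comparison policy in Section 9.1 delays small jobs to keep servers busy. That idea also underlies [3] and the threshold policies of Bell and Williams [2].

## 4 Technical Overview

### 4.1 Why the Sum Is Harmonic

This subsection gives intuition only. By (2.5), the gap is a sum over scales. Scale $m$ contributes roughly the conditional probability, given that a server is spare at that level, that a job with age in scale $m$ is present. This is comparable to
$$\mathbf P\{N_z\le k-2\}\big/\,\mathbf P\{N_z\le k-1\},\qquad z\approx\Gamma^m.$$
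We estimate this ratio by changing one job.

- **Deleting a job** cannot delay any other job under a monotonic policy. With the Harris–FKG inequality, this bounds the ratio from below by about $(k-1)/\mathbf E[N_z]\approx(k-1)/m$ (Section 5.1).
- **Lengthening a completed job** can add it to the present state without bringing back any other job (Section 5.2). With infinite variance there are order $m$ such ways to add a job, while each resulting state has at most $k-1$ jobs that could have been added. This bounds the ratio from above by about $(k-1)/m$ (Section 6).

The lower bound in Section 7 uses both estimates. The upper bound in Section 8 uses only the second.

### 4.2 From Intermediate Results to Main Results

Theorem 3.2 is proved in Section 8. The other two theorems follow quickly from later results.

*Proof of Theorem 3.1.* Theorem 7.1 gives the bound with $\mathbf E[T^{\text{Gittins-}1}]$ in place of $\mathrm{OPT}_k$. By Theorem 9.1, these two quantities differ by $O_k(1)$. ∎

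*Proof of Theorem 3.3.* The first case follows from Theorem 9.2. The second follows from Theorems 3.1 and 3.2, because $\mathbf E[T^{\text{M-Gittins-}1}]=\mathbf E[T^{\text{Gittins-}1}]\le\mathrm{OPT}_k$. ∎

## 5 Changing a Single Job

In Sections 5–8 the policy is a monotonic SOAP policy. We view the input as a Poisson process $\omega$ of pairs $J=(t,x)$ of arrival time and size, with intensity $\Lambda(dJ)=\lambda\,dt\,dF(x)$. We use two standard facts [6, Theorems 4.1 and 20.4].

- *Mecke formula:* for $f\ge0$, we have $\mathbf E\big[\sum_{J\in\omega}f(J,\omega)\big]=\int\mathbf E[f(J,\omega+J)]\,\Lambda(dJ)$.
- *Harris–FKG inequality:* two events that are both preserved by adding points are nonnegatively correlated.

### 5.1 Deleting a Job

**Lemma 5.1.** *Deleting jobs from the input does not decrease the service that any remaining job has received by any time.*

*Proof.* First consider systems started empty, and give completed and deleted jobs age $\infty$. We claim that every job's age in the reduced system is always at least its age in the original system.

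Suppose this holds at some time, and let $J$ have the same finite age in both systems. Every other job present in the reduced system has key at least as large as in the original. So both $p$ and $n$ in (2.1) are no larger in the reduced system. The rate (2.1) is nonincreasing in each of them, so $J$ is served at least as fast there.

Rates are right-continuous and piecewise constant, with finitely many changes in bounded time. The claim therefore persists.

The stationary system is the monotone limit of systems started empty in the distant past, as in Loynes's construction [7]. The conclusion passes to this limit. ∎

**Lemma 5.2.** *For every cutoff $z$, in steady state,*
$$\mathbf P\{N_z\le k-2\}\ge\frac{k(k-1)\bar\rho(z)}{\mathbf E[N_z]+k(k-1)}.$$

*Proof.* Let $\mathcal R_J$ be the set of inputs $\omega$ such that $J$ is $z$-relevant at time 0 under $\omega+J$. By Lemma 5.1, $\mathcal R_J$ and $N_z$ are both increasing in $\omega$. The same lemma gives $N_z(\omega+J)\ge N_z(\omega)+1$ on $\mathcal R_J$. The Mecke formula and Harris–FKG then give
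$$\begin{aligned}(k-1)\mathbf P\{N_z=k-1\}&\le\int\mathbf P\{\mathcal R_J,\ N_z\le k-2\}\,\Lambda(dJ)\\&\le\mathbf P\{N_z\le k-2\}\int\mathbf P\{\mathcal R_J\}\,\Lambda(dJ)=\mathbf P\{N_z\le k-2\}\,\mathbf E[N_z].\end{aligned}$$
Combine this with $k\bar\rho(z)=\mathbf E[(k-N_z)^+]\le\mathbf P\{N_z=k-1\}+k\,\mathbf P\{N_z\le k-2\}$. ∎

### 5.2 Lengthening a Job

Fix a cutoff $z$ and observe the system at time 0. The system may be stationary or started empty at an earlier time.

**Definition 5.3.** Let $J$ be a job of size $x_J$ that has completed by time 0. Let $a_J$ be the age it would have at time 0 if its size were changed to $\infty$. We call $J$ *extendable* if $a_J<z$ and every other job that left level $z$ by time 0 still does so after the change.

For a job that is present at time 0, $a_J$ denotes its actual age.

**Lemma 5.4.** *For $g\ge0$, let $\hat g(a)=\int_0^ag(x,a)\,dF(x)/\bar F(a)$. Then for $n\ge1$,*
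$$\mathbf E\Big[\sum_{J\text{ extendable}}g(x_J,a_J);\ N_z\le n-1\Big]\le\mathbf E\Big[\sum_{J\ z\text{-relevant}}\hat g(a_J);\ N_z\le n\Big].$$

*Proof.* Add to $\omega$ a job of infinite size at time $t\le0$, and let $a(t)$ be its age at time 0. Let $\mathcal H_t$ be the event that $a(t)<z$ and at most $n-1$ other jobs are then $z$-relevant. By the Mecke formula, the left side is at most
$$\lambda\int\mathbf E\Big[\int_0^{a(t)}g(x,a(t))\,dF(x);\mathcal H_t\Big]dt=\lambda\int\mathbf E\Big[\int_{a(t)}^\infty\hat g(a(t))\,dF(x);\mathcal H_t\Big]dt.$$
A job $(t,x)$ with $x>a(t)$ behaves exactly like the infinite job up to time 0. On $\mathcal H_t$ it is therefore $z$-relevant with age $a(t)$, and $N_z\le n$. Apply the Mecke formula again. ∎

Let $U_w(s)=\int_{-s}^0(1-B_w(t))\,dt$. This is the capacity that $w$-relevant jobs leave unused during $(-s,0]$.

**Lemma 5.5.** *Let $w<z$ be cutoffs. Suppose that during $(-s,0]$ no job reaches age $z$ and some job with size in $(w,z)$ completes. Then, almost surely, one such job $J$ satisfies $a_J\le x_J+U_w(s)$ and is extendable provided $a_J<z$.*

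*Proof.* Consider the jobs that leave level $z$ during $(-s,0]$. All of them do so by completing, and their final keys are almost surely distinct. Let $J$ have the largest final key. Since $w$ is a cutoff, $x_J>w$.

Lengthening $J$ changes nothing before its original completion time. After that time, consider the jobs whose keys are below the original final key of $J$. By (2.1), their service rates depend only on one another. No job returns to this set after leaving it. The set therefore evolves exactly as before.

Every other job that left level $z$ during $(-s,0]$ belongs to this set for its whole life, so it leaves at the same time as before. The set also contains all $w$-relevant jobs. Hence the extra service of $J$ is at most $U_w(s)$. ∎

## 6 Bounding the Probability of a Second Spare Server

**Theorem 6.1.** *Let $X\in\mathsf{OR}(-2,-1)$ with $h(x)=O(1/x)$. Let $z\le z_*$ be a cutoff that is sufficiently large in terms of $X$ and $k$. Let $M=\lfloor\frac14\log_\Gamma z\rfloor$, and suppose that at least half of the scales $1,\dots,M$ contain a cutoff. If the system is stationary, or is started empty no later than time $-\sqrt z$, then at time 0,*
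$$\mathbf P\{N_z\le n-1\}\lesssim\frac n{\log z}\,\mathbf P\{N_z\le n\}+\sqrt z\,\bar F(z)\qquad(1\le n\le k-1).$$

*Proof.* We show that a constant fraction of the scales supply an extendable job, and then apply Lemma 5.4.

*Step 1: time windows.* Choose $K$ so that $2e^{-K/10}\le\Gamma^{-8}$. For $1\le i\le M$, let
$$\ell_i=\frac K{\lambda\bar F(\Gamma^{i+1})},\qquad s_i=\ell_1+\dots+\ell_i,\qquad s_0=0.$$
*Window $i$* is the interval $(-s_i,-s_{i-1}]$. Since $s_M\lesssim z^{\beta/4}$ and $\beta<2$, all windows lie in $(-\sqrt z,0]$ for large $z$.

Define the independent normalized work deficits
$$\xi_i=\Gamma^{-i}\Big(\ell_i-\sum_{J\text{ arriving in window }i}\min\{x_J,\Gamma^i\}\Big).$$
Using $1-e^{-u}\ge u-u^2/2$, and then (2.2) and (2.3),
$$\mathbf E[e^{\xi_i}]\le\exp\big(\ell_i\,(\Gamma^{-i}\bar\rho(\Gamma^i)+\Gamma^{-2i}\tau(\Gamma^i))\big)\lesssim1.$$
This is the step that fails for finite variance. By Chernoff's bound, there is $K_1$, depending only on $X$, with $\mathbf P\{\sum_i\xi_i^+>K_1M\}\le\Gamma^{-8M}$.

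*Step 2: an exceptional event.* Let $\mathcal X$ be the event that at least one of the following occurs.

- $\sum_i\xi_i^+>K_1M$.
- For more than $M/10$ indices $i$, window $i$ has no arrival of size above $\Gamma^{i+1}$.
- A job of size above $z/2$ leaves level $z$ during $(-\sqrt z,0]$.

The second event has probability at most $2^Me^{-KM/10}\le\Gamma^{-8M}$.

The third has probability at most $\lambda\bar F(z/2)\sqrt z$. For an empty start, this holds because the expected number of $z$-relevant jobs of size above $z/2$ is nondecreasing in time by Lemma 5.1. Their expected departures in any interval are thus at most their expected arrivals.

Since $\Gamma^{-8M}\lesssim z^{-2}\lesssim\bar F(z)$, we conclude that $\mathbf P\{\mathcal X\}\lesssim\sqrt z\,\bar F(z)$.

*Step 3: many indices are good.* Call $i$ *good* if all of the following hold.

1. Scale $i$ contains a cutoff, say $w_i$, fixed in advance.
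2. Window $i$ has an arrival of size above $\Gamma^{i+1}$ that is not $z$-relevant at time 0.
3. $\sum_{j\le i}\Gamma^j\xi_j^+\le20K_1\Gamma^i$.
4. $W_{w_i}(0)\le\Gamma^i$.

Let $\mathcal E=\{N_z\le n-1\}$. On $\mathcal E\setminus\mathcal X$, condition 2 fails for at most $M/10+n$ indices. Condition 3 fails for at most $M/10$ indices, because
$$\sum_i\Gamma^{-i}\sum_{j\le i}\Gamma^j\xi_j^+\le2K_1M.$$

For condition 4, condition on the scheduler's observations, which determine $\mathcal E$. By (2.2), a job of age $a$ contributes to the conditional mean of $\sum_i\Gamma^{-i}W_{w_i}(0)$ at most a constant times
$$(1+a)\sum_{i\ge1:\ \Gamma^{i+1}>a}\Gamma^{-i}\lesssim1.$$
So given $\mathcal E$, condition 4 fails for $O(n)$ indices in expectation.

Let $Y$ be the number of good indices. When $M$ is large relative to $k$, these estimates give
$$\mathbf E[Y;\mathcal E\setminus\mathcal X]\ge\tfrac M5\,\mathbf P\{\mathcal E\}-M\,\mathbf P\{\mathcal X\}.\tag{6.1}$$

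*Step 4: good indices give extendable jobs.* Let $K_2=20K_1+1$. Suppose that $i$ is good and $\mathcal X$ does not occur. Balancing arriving and completed $w_i$-relevant work over $(-s_i,0]$ gives
$$U_{w_i}(s_i)\le\sum_{j\le i}\Gamma^j\xi_j+W_{w_i}(0)\le K_2\Gamma^i.$$
By condition 2, Lemma 5.5 applies. It yields a job with $\Gamma^i\le x_J\le z/2$ and $a_J-x_J\le\min\{K_2\Gamma^i,\sqrt z\}$. In particular $a_J<z$, so this job is extendable. Therefore, outside $\mathcal X$,
$$Y\le\sum_{J\text{ extendable}}g(x_J,a_J),\qquad\text{where } g(x,a)=\#\{i\ge1:\ \Gamma^i\le x,\ a-x\le K_2\Gamma^i\}.$$

For fixed $a$, the sizes $x\le a$ counted by index $i$ form an interval of length at most $K_2\Gamma^i$. They satisfy $x\ge a/(1+K_2)$, so their density $h(x)\bar F(x)$ is $O(\bar F(a)/a)$. Hence
$$\hat g(a)\lesssim\sum_{i:\ \Gamma^i\le a}\Gamma^i/a\lesssim1.$$
Lemma 5.4 now gives $\mathbf E[Y;\mathcal E\setminus\mathcal X]\lesssim n\,\mathbf P\{N_z\le n\}$. Combine this with (6.1). ∎

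## 7 Lower Bound for Monotonic Policies

Throughout this section, $X\in\mathsf{DHR}\cap\mathsf{OR}(-2,-1)$.

**Theorem 7.1.** *For $\rho$ near 1, every monotonic SOAP policy has $G\gtrsim(k-1)\log L$.*

Let $G_i$ be the part of the integral (2.5) that comes from scale $i$. We first show that a policy with small gap has cutoffs, and little excess work, at most scales. We then show that these scales still incur a cost.

### 7.1 Structure of Policies with Small Gap

**Lemma 7.2.** *There is $c_k\in(0,1]$, depending only on $X$ and $k$, such that the following hold for $0\le i\le L$.*

1. *If $G_i<c_k$, then scale $i$ contains a cutoff.*
2. *If $G_i\le1$, then $\mathbf E[W_{\Gamma^i}]\lesssim\Gamma^i$.*
3. *For all $z\ge2$, we have $\mathbf E[N_z]\lesssim\log z+G$.*

*Proof.* By (2.2) and (2.3), $\tau(v)/\bar\rho(v)\lesssim v$. So (2.4) shows that the integral of $\mathbf E[W_v]$ against $\mu$ over scale $i$ is at most $G_i+O(1)$.

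Part 2 follows because $W_v$ increases with $v$ and scale $i$ has $\mu$-measure $\gtrsim\Gamma^{-i}$. Part 3 follows because (2.6) gives $\mathbf E[N_z]\lesssim\int_0^{\Gamma z}\mathbf E[W_v]\,\mu(dv)$.

For part 1, let $y=\Gamma^i$ and suppose that $[y,\Gamma y)$ lies inside a valley. It suffices to show that $D(v)\gtrsim_k y$ for each $v\in(2y,\Gamma y/2]$.

Let a superscript 1 denote single-server FB run on the same input. Then $W_v\ge W_v^1$ and $D(v)=\mathbf E[W_v-W_v^1]$. Consider the event
$$\mathcal A=\{W^1_{\Gamma y}-W^1_v\ge(k+1)\Gamma y\}.$$
Let $s=1/\bar F(y)$. Each job of size above $\Gamma y$ that arrives during $(-s,0]$ adds at least $\Gamma y/2$ to $W^1_{\Gamma y}-W^1_v$. Service during that time removes at most $U_v^1(s)$, whose mean is $\bar\rho(v)s\lesssim y$.

So for a constant $C$, the event $U^1_v(s)\le Cy$ has probability at least $1/2$. The number of the large arrivals is Poisson with mean $\asymp1$, so it is at least $2(k+1+C)$ with probability $\gtrsim_k1$. Both events are increasing in the input, so Harris–FKG gives $\mathbf P\{\mathcal A\}\gtrsim_k1$.

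On $\mathcal A$, either $W_v-W_v^1\ge\Gamma y$ or $W_{\Gamma y}-W_v\ge k\Gamma y$. If the first alternative has probability at least $\mathbf P\{\mathcal A\}/2$, we are done.

Otherwise the second does. Consider a job $J$ of size above $2y$ that arrives to such a state. Because of the valley, $J$ cannot pass age $y$ until fewer than $k$ earlier jobs are $\Gamma y$-relevant. Before then, at least $\Gamma y$ service is given at ages $v$ or more, and all the while $J$ contributes at least $y$ to $W_v$. Poisson arrivals see time averages, so
$$\bar\rho(v)D(v)\ge\lambda\bar F(2y)\cdot\tfrac12\mathbf P\{\mathcal A\}\cdot\Gamma y^2.$$
Since $\bar\rho(v)\lesssim y\bar F(y)$, we again get $D(v)\gtrsim_ky$. ∎

Call scale $i$ *cheap* if $G_i<c_k$.

### 7.2 The Cost of Cheap Scales

**Lemma 7.3.** *There is an integer $d$, depending only on $X$, such that the following holds for $\rho$ near 1. If $G\le k\log L$, $\sqrt L\le m\le L$, and scales $m-d,\dots,m$ are all cheap, then*
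$$G_{m-d}+\dots+G_m\gtrsim\frac{k-1}m.$$

*Proof.* Let $j\ge1$ be a constant to be chosen, and set $j'=\lceil(2-\beta)j\rceil$ and $d=j+j'$. Until we fix $j$, hidden constants do not depend on it.

Choose cutoffs $z$, $y$, and $w$ in scales $m$, $m-j$, and $m-d$, respectively. Let
$$s=1/\bar F(y),\qquad \kappa=k(k-1)/m,\qquad P=\kappa z\bar F(z),\qquad\mathcal E=\{N_z(0)\le k-2\}.$$
Lemma 7.2 gives $\mathbf E[N_z]\lesssim m$. So Lemma 5.2 gives $\mathbf P\{\mathcal E\}\gtrsim P$ for $\rho$ near 1. Our goal is to find, on at least half of $\mathcal E$, an extendable job whose size is comparable to $z$.

*Step 1: the system started empty.* Let $p_n(t)$ be the probability that $N_z\le n$ at time $t$ after an empty start, with $p_{-1}=0$. By Lemma 5.1, $p_n$ is nonincreasing.

If $N_z\le k-1$, then $1-B_y\ge1/k$. Work balance at level $y$, Lemma 5.1, and part 2 of Lemma 7.2 for scale $m-j+1$ therefore give
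$$\int_0^sp_{k-1}(t)\,dt\le k\big(\bar\rho(y)s+\mathbf E[W_y]\big)\lesssim ky.$$

Only $O_k(\log L)=o(m)$ scales are not cheap. So Theorem 6.1 applies at every $t\ge\sqrt z$. Its error term and the times $t<\sqrt z$ together contribute $O(\sqrt z)=o(\kappa y)$ to an integral over $[0,s]$. Applying the theorem once, and then again, gives
$$\int_0^sp_{k-2}(t)\,dt\lesssim\kappa y,\qquad\int_0^sp_{k-3}(t)\,dt=o(\kappa y).\tag{7.1}$$
Here $o(\cdot)$ refers to $\rho\to1$, uniformly in $m$ and the policy.

By monotonicity, $p_{k-2}(s/2)\lesssim\kappa y\bar F(y)\lesssim\Gamma^jP$. Similarly, $p_{k-3}(s/2)=o(P)$ for fixed $j$.

*Step 2: four bad events.* Suppose $\mathcal E$ occurs. By Lemma 5.1, the system fed only by arrivals after time $-t$ also has $N_z(0)\le k-2$. Given the input up to time $-t$, this has probability $p_{k-2}(t)$, even if $-t$ is a stopping time. We use this to bound the probability that $\mathcal E$ occurs together with each of the following events.

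(a) *A job of size above $z/(2\Gamma)$ leaves level $z$ during $(-s,0]$.* Such departures occur at rate $\lambda\bar F(z/(2\Gamma))$. The probability is therefore at most
$$\lambda\bar F\Big(\frac z{2\Gamma}\Big)\int_0^sp_{k-2}(t)\,dt\lesssim\Gamma^{-j}P.$$

(b) *$U_w(s)>z/(2\Gamma)$.* We have $\mathbf E[U_w(s);\mathcal E]\le\bar\rho(w)\int_0^sp_{k-2}(t)\,dt$. By Markov's inequality, the probability is at most a constant times
$$\frac{w\bar F(w)\,\kappa y}z\lesssim\Gamma^{(\beta-1)d-j}P\lesssim\Gamma^{-(2-\beta)^2j}P.$$

(c) *No job of size above $w$ arrives during $(-s,-s/2]$.* For a constant $c>0$, the probability is at most
$$e^{-\lambda\bar F(w)s/2}\,p_{k-2}(s/2)\lesssim\exp(-c\Gamma^{j'})\,\Gamma^jP.$$

(d) *A job that arrived by time $-s/2$ is $z$-relevant at time 0.* Then at most $k-3$ later arrivals are $z$-relevant. The probability is at most $p_{k-3}(s/2)=o(P)$.

Fix $j$, depending only on $X$, so large that the first three bounds sum to at most $\mathbf P\{\mathcal E\}/4$. For $\rho$ near 1, with probability at least $\mathbf P\{\mathcal E\}/2\gtrsim P$, the event $\mathcal E$ occurs and none of (a)–(d) does.

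*Step 3: lengthening a job.* On this event, a job of size above $w$ arrives after time $-s$ and completes by time 0, and no job reaches age $z$ during $(-s,0]$. Lemma 5.5 gives an extendable job with $x_J>w$ and $a_J\le z/\Gamma$.

Apply Lemma 5.4 with $n=k-1$ and $g(x,a)=\mathbf 1\{x>w,\ a\le z/\Gamma\}$. Now that $j$ is fixed, $w\asymp z$, so $\hat g(a)\lesssim\mathbf 1\{w<a\le z/\Gamma\}$. We obtain
$$\mathbf E\big[\#\{\text{jobs with age in }(w,z/\Gamma]\};\ N_z\le k-1\big]\gtrsim P.$$

When $N_z\le k-1$, we have $1-B_v\ge1/k$ for all $v\le z$. By (2.6), each job counted above contributes $\gtrsim1$ to $\int_w^zW_v\,\mu(dv)$ in conditional expectation. Also, $\bar\rho(v)\lesssim z\bar F(z)$ for $v\ge w$. Therefore
$$\int_w^zD\,d\mu\gtrsim\frac P{kz\bar F(z)}=\frac{k-1}m.\qquad∎$$

*Proof of Theorem 7.1.* We may assume $G\le k\log L$. Lemma 7.3 then applies to all but $O_k(\log L)$ integers $m\in[\sqrt L,L]$. The excluded integers contribute $o(1)$ to $\sum1/m$. Summing over the others gives
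$$(d+1)G\gtrsim(k-1)\big(\tfrac12\log L-o(1)\big).\qquad∎$$

## 8 M/G/$k$ Response Time Upper Bound

*Proof of Theorem 3.2.* Choose a cutoff $w_i$ in each scale $i\ge0$, and set $w_{-1}=0$. Call $[w_i,w_{i+1})$ *class $i$*. For $-1\le i\le L$ we have $\bar\rho(w_i)\asymp\Gamma^i\bar F(\Gamma^i)$. Define
$$I_i=(k-N_{w_i})^+,\qquad\nu_i=\frac{\mathbf E[I_i(I_i-1)]}{k\bar\rho(w_i)}.$$

*Step 1: the $\nu_i$ have a harmonic sum.* Since $\mathbf E[I_i]=k\bar\rho(w_i)$, we always have $\nu_i\le k-1$. For $i\le L$ large in terms of $k$, applying Theorem 6.1 once and twice gives
$$\mathbf P\{I_i\ge2\}\lesssim\frac{k(k-1)\bar\rho(w_i)}i,\qquad\mathbf P\{I_i\ge3\}\lesssim_k\frac{\bar\rho(w_i)}{i^2}.$$
So $\nu_i\lesssim(k-1)/i$ for these $i$. Thus, for $\rho$ near 1,
$$\sum_{i=-1}^L\nu_i\lesssim(k-1)\log L.\tag{8.1}$$

*Step 2: the tagged job bound.* Let $y_x$ be the largest cutoff at most $x$, and let $z_x$ be the smallest cutoff at least $x$. By [9, Eq. (4.4) and Theorem 5.1], we have $\mathbf E[T^{\pi\text{-}1}]=\int t_1(x)\,dF(x)$, and the $k$-server response time $T_x$ of a job of size $x$ satisfies
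$$\mathbf E[T_x]\le t_1(x)+\frac{(k-1)(x+z_x)}{\bar\rho(y_x)},\qquad\text{where } t_1(x)=\frac{\tau(z_x)/\bar\rho(z_x)+x}{\bar\rho(y_x)}.\tag{8.2}$$
Sizes $x\ge w_L$ therefore contribute at most a constant times $k\,z_*\bar F(z_*)/(1-\rho)\lesssim k$ to the gap.

For smaller sizes we sharpen (8.2). While a tagged job $J$ of size $x$ is present, the system's capacity is divided among

- $J$ itself;
- earlier arrivals of age below $z_x$;
- later arrivals of age below $y_x$; and
- everything else, including idleness. Following [4], we call this *virtual work* and denote its total by $V_x$.

The second item is at most the value of $W_{z_x}$ when $J$ arrives. By Wald's identity, the third has mean at most $(1-\bar\rho(y_x))\mathbf E[T_x]$, which is finite by (8.2). With (2.4), this yields
$$\mathbf E[T_x]-t_1(x)\le\frac{D(z_x)+\mathbf E[V_x]}{\bar\rho(y_x)}.\tag{8.3}$$

*Step 3: excess relevant work.* Let $x$ be in class $j<L$, so that $w_j\le y_x\le z_x\le w_{j+1}$. Let $n_i$ be the number of $z_x$-relevant jobs with age in class $i$. Then
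$$(k-N_{z_x})^+\,n_i\le(I_i-n_i)^+\,n_i\le I_i(I_i-1).$$
Each of these jobs has expected remaining size $O(\Gamma^i)$. Hence $\bar\rho(z_x)D(z_x)\lesssim\sum_{i\le j}\Gamma^i\bar\rho(w_i)\nu_i$, and
$$\int_{w_j}^{w_{j+1}}\frac{D(z_x)}{\bar\rho(y_x)}\,dF(x)\lesssim\sum_{i\le j}\frac{\Gamma^{2i}\bar F(\Gamma^i)}{\Gamma^{2j}\bar F(\Gamma^j)}\,\nu_i\lesssim\sum_{i\le j}\Gamma^{-(2-\beta)(j-i)}\nu_i.$$
Since $\beta<2$, the sum over $j<L$ is $O(\sum_{i\le L}\nu_i)$.

*Step 4: virtual work.* A job accrues virtual work only while it is served at the full rate $1/k$. Otherwise all capacity goes to jobs whose keys are no larger than its own, and these fall under the first three items above.

A job at full rate with age in class $i$ accrues virtual work at rate at most $(I_i-1)/k$. There are at most $I_i$ such jobs.

In (8.3), a job of size $x$ has weight $1/\bar\rho(y_x)\le1/\bar\rho(x)$. If its age $a$ is in class $i<L$, its conditional expected weight is at most
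$$\mathbf E\Big[\frac1{\bar\rho(X)}\,\Big|\,X>a\Big]\lesssim\frac1{\bar F(a)}\int_a^\infty\frac{h(x)}{1+x}\,dx\lesssim\frac1{(1+a)\bar F(a)}\asymp\frac1{\bar\rho(w_i)}.$$
Converting the average over jobs into an average over time gives
$$\lambda\int_0^{w_L}\frac{\mathbf E[V_x]}{\bar\rho(y_x)}\,dF(x)\lesssim\sum_{i<L}\frac{\mathbf E[I_i(I_i-1)]}{k\bar\rho(w_i)}=\sum_{i<L}\nu_i.$$
The theorem now follows from (8.1). ∎

## 9 Bounded Gaps

Since $\mu$ gives scale $i$ mass $O(\Gamma^{-i})$, the gap (2.5) is bounded whenever $D(z)\lesssim_k(1+z)^{1-\eta}$ for some $\eta>0$. We use estimates of this kind twice.

### 9.1 A Comparison Policy for Infinite Variance

The following auxiliary result shows that the loss in Theorem 7.1 can be avoided with $k$ servers.

**Theorem 9.1.** *If $X\in\mathsf{DHR}\cap\mathsf{OR}(-2,-1)$, then $\mathrm{OPT}_k-\mathbf E[T^{\text{Gittins-}1}]\lesssim_k1$ for $\rho$ near 1.*

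*Proof.* Fix $\gamma\in(0,\alpha-1)$ and $\theta\in(0,1)$ with $\theta^k(1+\gamma)>1$. Let $\sigma_n=n^{1/(1-\gamma)}$. A job is in *stage $n$* if its age is in $[\sigma_n,\sigma_{n+1})$. For $n\ge1$, this interval has length $\asymp\sigma_n^\gamma$.

Order the jobs by stage and then by arrival time. The policy has three rules.

- A job in service in stage $n\ge1$ becomes *locked* as soon as all jobs preceding it are in stages below $n^\theta$.
- A locked job keeps its server until it completes or finishes its stage.
- The other servers serve the first unlocked jobs in the order.

Each job is locked at most once per stage. So stage-$r$ locks occur at rate at most $\lambda\bar F(\sigma_r)$. We bound $\mathbf E[(1-B_z)W_z]$ for $z=\sigma_n\ge1$ by dividing time into three cases.

*Case 1: a job in some stage $r\ge n$ is locked.* When the lock began, all preceding jobs were in service. So there were fewer than $k$ jobs that were $z$-relevant, each of age $O(\sigma_r^\theta)$. The conditional mean of $W_z$ was then $O_k(\min\{z,\sigma_r^\theta\})$.

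The lock lasts $O_k(\sigma_r^\gamma)$ time, during which $O_k(\sigma_r^\gamma)$ work arrives in expectation. Using $\min\{z,a^\theta\}\le z^{1-\gamma}a^{\theta\gamma}$ and summing over $r$, this case contributes
$$\lesssim_k\int_z^\infty\bar F(a)\big(z^{1-\gamma}a^{\theta\gamma}+a^\gamma\big)\,da\lesssim_k\bar\rho(z)\big(z^{1-\gamma(1-\theta)}+z^\gamma\big).$$

Outside Case 1, $B_z<1$ only if $N_z<k$ and all $z$-relevant jobs are in service. We assume this in the remaining cases.

*Case 2: all $z$-relevant jobs are in stages below $n^\theta$.* By (2.2), this case contributes $O_k(z^\theta\bar\rho(z))$.

*Case 3: some $z$-relevant job is in stage $n^\theta$ or above.* Start at the last $z$-relevant job in the order. Move to its predecessor for as long as the predecessor's stage is at least the $\theta$th power of the current stage. After fewer than $k$ moves, we stop at a job in stage at least $n^{\theta^k}$. By the first rule, this job is locked. Its age is at least $v=z^{\theta^k}$.

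Fix $b$, depending on $X$ and $k$, such that $\lambda\mathbf E[\min\{X,b\}]\ge1-\frac1{2k}$ for $\rho$ near 1. We may assume $v\ge b$, since otherwise $z\lesssim_k1$ and the trivial bound $kz\bar\rho(z)$ suffices.

During the lock, $W_b$ drains at rate at most $1-\frac1k$. It is thus bounded below by a compound Poisson process with bounded jumps and drift at least $\frac1{2k}$. Having $N_z<k$ requires $W_b\le kb$. By Chernoff's bound, this holds for $O_k(1)$ expected time per lock. So this case contributes
$$\lesssim_kz\sum_{r:\ \sigma_r\ge v}\bar F(\sigma_r)\lesssim_k z\,v^{1-\gamma}\bar F(v)\lesssim_k\bar\rho(z)\,z^{2-\theta^k(1+\gamma)},$$
where the last step uses $\beta<2$.

Together, the three cases give $D(\sigma_n)\lesssim_k\sigma_n^{1-\eta}$ for some $\eta\in(0,1-\gamma]$. To pass to other ages, note that $W_z$ increases with $z$, and that $\tau/\bar\rho$ has derivative $O(1)$ by (2.2) and (2.3). Hence (2.4) gives $D(z)\le D(\sigma_n)+O(\sigma_n^\gamma)$ for $z\in(\sigma_{n-1},\sigma_n]$. So $D(z)\lesssim_k(1+z)^{1-\eta}$ for all $z$. ∎

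### 9.2 Finite-Variance Job Size Distributions

**Theorem 9.2.** *If $X\in\mathsf{DHR}\cap\mathsf{OR}(-\infty,-2)$, then M-Gittins-$k$ has $G\lesssim_k1$ for $\rho$ near 1.*

*Proof.* The rank function is $1/h$, so $\mu$ is carried by the cutoffs. Let $z$ be a cutoff. We always have $D(z)\le kz$, so we may assume that $z$ is large.

Let $q(x)$ be the probability that $N_z<k$ at some time while a tagged job of size $x$ is $z$-relevant. The job is served at rate $1/k$ at all such times. So the integral of $1-B_z$ over its stay at level $z$ is at most $k\min\{x,z\}$. Treating jobs of size at most $v$ separately, we get for any $v>0$
$$D(z)\le kv+\frac{k\lambda}{\bar\rho(z)}\int_v^\infty\min\{x,z\}^2\,q(x)\,dF(x).\tag{9.1}$$

*Case $z>z_*$.* Take $v=\sqrt{zz_*}$. The integral in (9.1) is at most a constant times $zv\bar F(v)\lesssim(1-\rho)zz_*/v$. So $D(z)\lesssim k\sqrt{zz_*}$, and these ages contribute $O(k)$ to (2.5).

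*Case $z\le z_*$.* Let $\eta=(\alpha-2)/7$, $t=z^\eta/\bar F(z)$, and $b=z^\eta\sqrt t$. We claim that $q(x)\lesssim_kz^{-2\eta}$.

By (2.1), a later arrival never overtakes the tagged job in age. So once $k$ later jobs of size above $z$ have arrived, $N_z\ge k$ for the rest of the tagged job's stay at level $z$. The number of such arrivals within time $t$ is Poisson with mean $\lambda z^\eta$. It is below $k$ with probability $O_k(z^{-2\eta})$.

It remains to bound the probability that $N_z<k$ within time $t$. This requires the single-server workload $W_z^1\le W_z$ to fall to $kz$ or less.

- By the Pollaczek–Khinchine representation and the linear bound on renewal functions,
$$\mathbf P\{W_z^1\le2b\}\lesssim\bar\rho(z)\,b\lesssim z^{1+3\eta/2-\alpha/2}=z^{-2\eta}.$$
- For large $z$ we have $kz+\bar\rho(z)t\le b$. A fall from above $2b$ then requires the centered input to deviate by $b$. By Kolmogorov's maximal inequality, this has probability at most $2\tau(z)t/b^2\lesssim z^{-2\eta}$.

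This proves the claim. Taking $v=z^{1-\eta/\beta}$ in (9.1) gives
$$D(z)\lesssim_kv+z^{1-2\eta}(z/v)^\beta\lesssim z^{1-\eta/\beta}.$$
So these ages also contribute $O_k(1)$ to (2.5). ∎

## 10 Conclusion

For Pareto-like job sizes with decreasing hazard rate, we have determined how far the guarantee for M-Gittins in the heavy-traffic M/G/$k$ can be improved. For tail index above 2, its additive gap is bounded. For tail index between 1 and 2, the gap has order $(k-1)\log\log\frac1{1-\rho}$, and no monotonic rank function achieves a smaller order.

Three questions remain open. First, the policy of Section 9.1 is not a SOAP policy, and we do not know whether a nonmonotonic rank function can avoid the loss. Our argument does not apply there, because the proof of Lemma 5.1 needs monotonicity. Second, we have not treated tail index exactly 2. Third, we do not know whether the gap divided by $(k-1)\log\log\frac1{1-\rho}$ converges, even for Pareto job sizes.
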